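\documentclass[oneside,11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Proof}{\noindent\textbf{Proof:}\ \ }
\newcommand{\EndProof}{\hfill$\Box$\medskip}

\begin{document}

\title{Sharp Collision Probability Bounds for\\ Sign Stable and Sign Cauchy Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Sign stable random projections} keep one bit from each $\alpha$-stable linear measurement of a data vector. For two nonnegative vectors, Li, Samorodnitsky and Hopcroft bounded the collision probability (the probability that the two bits differ) by $\frac1\pi\cos^{-1}\rho_\alpha$, where $\rho_\alpha$ is an $l_\alpha$ analogue of the correlation. For every $1\le\alpha\le2$, we determine the exact range of the collision probability at each value of $\rho_\alpha$. It is an interval whose endpoints are attained by explicit vectors in dimensions three and two. In particular, the optimal upper bound for Cauchy projections is $\frac4{\pi^2}\int_0^{\sqrt{1-\rho_1}}z^{-1}\tanh^{-1}z\,dz$. Our lower bound is optimal for $0<\alpha<1$ as well, but the two-dimensional maximizer ceases to be optimal as soon as $\alpha<1$. In that range we prove upper bounds with the best possible constants in both limits, $\rho_\alpha\to1$ and $\rho_\alpha\to0$. The earlier bound is strictly improved for all $0<\alpha<2$ and $0<\rho_\alpha<1$.
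\end{abstract}

\section{Introduction}

Search and learning algorithms often compare nonnegative vectors $u,v\in\R^D$, such as histograms, whose dimension is too large for the vectors to be stored. Stable random projections~\cite{Indyk} replace each vector by a short linear sketch. Li, Samorodnitsky and Hopcroft~\cite{LSH} proposed to retain only the signs of the sketch, and related these bits to the similarity
\begin{align}\label{eqn_B}
\rho_\alpha=B^{2/\alpha},\qquad\text{where}\quad
B=\frac{\sum_{j=1}^D(u_jv_j)^{\alpha/2}}{\sqrt{\sum_{j=1}^Du_j^\alpha\sum_{j=1}^Dv_j^\alpha}}\in[0,1].
\end{align}
This paper asks exactly how much $\rho_\alpha$ says about the bits. Formulas are simpler in terms of $B$, so we use it as the parameter. Throughout, the data are nonnegative and nonzero. Since signs are unaffected by scaling, we assume $\sum_ju_j^\alpha=\sum_jv_j^\alpha=1$.

\subsection{Sign Stable Random Projections and the Known Bound}

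Let $0<\alpha\le2$, and let $r_1,r_2,\dots$ be i.i.d.\ with $Ee^{\ii tr_j}=e^{-|t|^\alpha}$. Following~\cite{LSH}, we call
\begin{align}\notag
P_\alpha=\PP\left(\sign(x)\ne\sign(y)\right),\qquad x=\sum_{j=1}^Du_jr_j,\quad y=\sum_{j=1}^Dv_jr_j,
\end{align}
the {\em collision probability}. In the Gaussian case, $P_2=\frac1\pi\cos^{-1}\rho_2$~\cite{GW,Charikar}. Theorem 1 of~\cite{LSH} states that
\begin{align}\label{eqn_old}
P_\alpha\le\frac1\pi\cos^{-1}\rho_\alpha,\qquad 0<\alpha\le2.
\end{align}
The simulations in~\cite{LSH} show a gap that widens as $\alpha$ decreases. For $\alpha=1$, that paper also gives two approximations based on the $\chi^2$ similarity, with an error analysis for binary data. The later study~\cite{Li15} is empirical. We know of no earlier improvement of (\ref{eqn_old}).

\subsection{The Improvements}

\begin{enumerate}
\item For $1\le\alpha\le2$, we replace the right side of (\ref{eqn_old}) by the smallest possible function of $\rho_\alpha$.
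\item For $0<\alpha\le2$, we find the largest possible lower bound in terms of $\rho_\alpha$. Near neighbor search needs such a bound, because dissimilar vectors must receive different bits sufficiently often.
\item For $0<\alpha<1$, we find the best constant $c_\alpha$ in $P_\alpha\le c_\alpha\sqrt{2-2B}$. It stays bounded as $\alpha\to0$, whereas the constant supplied by (\ref{eqn_old}) diverges. As $B\to0$, we show that the smallest value of $\frac12-P_\alpha$ has order $B^2$, and we compute the constant. Here (\ref{eqn_old}) gives only the order $B^{2/\alpha}$.
\end{enumerate}

\subsection{Connections with Convex Geometry}

Molchanov~\cite{Molchanov} expressed sign moments of symmetric stable vectors as integrals over an associated star body. Our starting point, Lemma~\ref{lem_formula}, is a formula of this kind and is not claimed as new. The work lies in optimizing it over all data with a given similarity. One step uses Berck's convexity theorem for $L_p$-intersection bodies~\cite{Berck}.

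The statistic $B$ also appears in the sharpened triangle inequalities of Carlen, Frank, Ivanisvili and Lieb~\cite{CFIL}. Ivanisvili and Mooney~\cite{IM} found the exact range of $\sum_j(u_j+v_j)^\alpha$ given $B$, and their extremal pairs have the same shapes as ours. Their argument uses additivity over the coordinates, which $P_\alpha$ does not have.

\subsection{Paper Organization}

Section~\ref{sec_main} states the main theorem and develops the tools for its proof. Section~\ref{sec_Cauchy} evaluates the bounds for $\alpha=1$, Section~\ref{sec_small} treats $\alpha<1$, and Section~\ref{sec_conclusion} concludes. The two theorems are proved in the appendices.

\section{Sharp Bounds on the Collision Probability}\label{sec_main}

\subsection{The Exact Range}

Two pairs of vectors with parameter $B$ play a special role. The first is
\begin{align}\label{eqn_pairL}
u=\left(B^{1/\alpha},\,(1-B)^{1/\alpha},\,0\right),\qquad v=\left(B^{1/\alpha},\,0,\,(1-B)^{1/\alpha}\right).
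\end{align}
Given the magnitudes $|r_j|$, the two signs agree if the first coordinate dominates both sums, and otherwise they are independent. The collision probability of this pair is therefore
\begin{align}\label{eqn_L}
L_\alpha(B)=\frac12\PP\Big(B|r_1|^\alpha<(1-B)\max\{|r_2|^\alpha,|r_3|^\alpha\}\Big).
\end{align}
The second pair, with $\sigma=\sqrt{1-B^2}$, is
\begin{align}\label{eqn_pairU}
u=\left(\left(\tfrac{1+\sigma}2\right)^{1/\alpha},\left(\tfrac{1-\sigma}2\right)^{1/\alpha}\right),\qquad
v=\left(\left(\tfrac{1-\sigma}2\right)^{1/\alpha},\left(\tfrac{1+\sigma}2\right)^{1/\alpha}\right).
\end{align}
Its signs differ when $r_1r_2<0$ and $\frac{1-\sigma}{1+\sigma}<|r_1/r_2|^\alpha<\frac{1+\sigma}{1-\sigma}$. This has probability
\begin{align}\label{eqn_U}
U_\alpha(B)=\frac12\PP\left(\frac{2|r_1r_2|^{\alpha/2}}{|r_1|^\alpha+|r_2|^\alpha}>B\right).
\end{align}

\begin{theorem}\label{thm_main}
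For nonnegative data in any dimension, with $B=\rho_\alpha^{\alpha/2}$,
\begin{align}
P_\alpha&\ge L_\alpha(B)\qquad\text{if }\ 0<\alpha\le2,\label{eqn_lower}\\
P_\alpha&\le U_\alpha(B)\qquad\text{if }\ 1\le\alpha\le2.\label{eqn_upper}
\end{align}
Every number in $[L_\alpha(B),U_\alpha(B)]$ is the collision probability of a nonnegative pair in $\R^5$ with parameter $B$. Moreover, $U_\alpha(B)<\frac1\pi\cos^{-1}\rho_\alpha$ whenever $0<\alpha<2$ and $0<B<1$.
\end{theorem}
\Proof See Appendix~\ref{app_main}.\EndProof

If $\alpha=2$ or $B\in\{0,1\}$, then $P_\alpha$ is determined by $B$ and there is nothing to prove. From now on, $0<\alpha<2$ and $0<B<1$, and we write
\begin{align}\notag
a=\frac{\pi\alpha}2.
\end{align}
Integrals without limits are over $\R$. A function is {\em symmetric decreasing} if it is nonnegative, even, and nonincreasing on $(0,\infty)$. Such functions are mixtures of indicators of centered intervals, so the convolution of two of them is again symmetric decreasing.

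\subsection{An Integral Representation}

\begin{lemma}\label{lem_formula}
Let $N_\pm(\tau)=\sum_j|u_je^{-\tau}\pm v_je^\tau|^\alpha$. Then
\begin{align}\label{eqn_formula}
1-2P_\alpha=\frac4{\pi^2\alpha}\int\log\frac{N_+(\tau)}{N_-(\tau)}\,d\tau.
\end{align}
\end{lemma}
\Proof The integrals $\frac2\pi\int_{1/R}^R\sin(sx)\frac{ds}s$ converge boundedly to $\sign(x)$ as $R\to\infty$. For $s,t>0$,
\begin{align}\notag
2E\sin(sx)\sin(ty)=e^{-\|su-tv\|_\alpha^\alpha}-e^{-\|su+tv\|_\alpha^\alpha}\ge0.
\end{align}
Use dominated and monotone convergence, and substitute $s=ze^{-\tau}$, $t=ze^\tau$. This gives
\begin{align}\notag
E\sign(x)\sign(y)=\frac4{\pi^2}\int\!\int_0^\infty\left(e^{-z^\alpha N_-(\tau)}-e^{-z^\alpha N_+(\tau)}\right)\frac{dz}z\,d\tau.
\end{align}
By Frullani's formula, the inner integral is $\frac1\alpha\log(N_+/N_-)$.\EndProof

To remove the dimension from the problem, we encode the data by the measure
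\begin{align}\notag
\mu=\sum_{j:\,u_jv_j>0}(u_jv_j)^{\alpha/2}\,\delta_{w_j},\qquad w_j=\frac12\log\frac{u_j}{v_j}.
\end{align}
It belongs to the convex set
\begin{align}\notag
\mathcal M_B=\left\{\mu\ge0:\ \mu(\R)=B,\quad\int e^{\alpha w}d\mu\le1,\quad\int e^{-\alpha w}d\mu\le1\right\}.
\end{align}
Conversely, a member of $\mathcal M_B$ with $n$ atoms comes from a pair in $\R^{n+2}$. The two extra coordinates, in each of which one of the vectors vanishes, take up the slack in the two inequalities. The pair (\ref{eqn_pairL}) corresponds to $B\delta_0$. The pair (\ref{eqn_pairU}) corresponds to $\mu_*=\frac B2(\delta_{w_*}+\delta_{-w_*})$, where $\cosh(\alpha w_*)=1/B$.

In this notation,
\begin{align}\label{eqn_N}
N_\pm=C+k_\pm*\mu,\qquad C(t)=2\cosh(\alpha t),\qquad k_\pm(t)=|e^t\pm e^{-t}|^\alpha-C(t).
\end{align}
For arbitrary $\mu\in\mathcal M_B$, we define $N_\pm$ by (\ref{eqn_N}) and denote the right side of (\ref{eqn_formula}) by $K(\mu)$.

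\begin{lemma}\label{lem_kernel}
The functions $k_\pm$ are continuous and vanish at infinity, and $k_-\ge-2$. We have
\begin{align}
k_+&=2(\alpha-1)\,e^{-\alpha|\cdot|}*(2\cosh)^{\alpha-2}&&(0<\alpha<2),\label{eqn_kplus}\\
-k_-&=2(\alpha-1)\,e^{-\alpha|\cdot|}*|2\sinh|^{\alpha-2}&&(1<\alpha<2).\label{eqn_kminus}
\end{align}
For all $0<\alpha<2$, both $|k_+|$ and $\ell=-k_--|k_+|$ are symmetric decreasing.
\end{lemma}
\Proof The binomial expansion gives $k_\pm(t)=O(e^{-\min(\alpha,2-\alpha)|t|})$. The bound $k_-\ge-2$ follows by squaring $|e^t-e^{-t}|^{\alpha/2}\ge|e^{\alpha t/2}-e^{-\alpha t/2}|$. Direct differentiation gives
\begin{align}\notag
\alpha^2k_\pm-k_\pm''=\pm4\alpha(\alpha-1)|e^t\pm e^{-t}|^{\alpha-2}.
\end{align}
When $\alpha>1$, $k_-$ is $C^1$, so its equation also holds across $0$ in the sense of distributions. The only bounded solution of $\alpha^2k-k''=g\in L^1$ is $\frac1{2\alpha}e^{-\alpha|\cdot|}*g$. This proves (\ref{eqn_kplus}), (\ref{eqn_kminus}), and the claim about $|k_+|$.

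Put $z=4\sinh^2t$. If $\alpha\le1$, then $k_+\le0$ and $\ell=(z+4)^{\alpha/2}-z^{\alpha/2}$. If $\alpha>1$, then $\ell$ is the convolution of $2(\alpha-1)e^{-\alpha|t|}$ with $z^{\alpha/2-1}-(z+4)^{\alpha/2-1}$. Both expressions in $z$ are positive and decreasing.\EndProof

Since $|k_+|\le-k_-\le2\le C$, every $\mu\in\mathcal M_B$ satisfies
\begin{align}\label{eqn_dom}
(1-B)C\le N_-\le N_+,\qquad0\le\log\frac{N_+}{N_-}\le\frac{4B}{(1-B)C}.
\end{align}
By dominated convergence, $K$ is weakly continuous on $\mathcal M_B$. This set is tight and weakly closed, hence compact.

\subsection{Two-Dimensional Data}

The main step in Appendix~\ref{app_main} shows that, for $\alpha\ge1$, the collision probability is maximized in dimension two. The next lemma solves the two-dimensional problem. It uses the classical moment formula~\cite{Zolotarev}
\begin{align}\label{eqn_moment}
E|r_1|^s=\frac{\Gamma(1-s/\alpha)}{\Gamma(1-s)\cos(\pi s/2)},\qquad-1<\operatorname{Re}s<\alpha.
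\end{align}

\begin{lemma}\label{lem_two}
If $D=2$, then $P_\alpha\le U_\alpha(B)$ for every $0<\alpha<2$.
\end{lemma}
\Proof Write $u=(\cos^{2/\alpha}\phi_1,\sin^{2/\alpha}\phi_1)$ and $v=(\cos^{2/\alpha}\phi_2,\sin^{2/\alpha}\phi_2)$, say with $0\le\phi_1<\phi_2\le\pi/2$. Let $W=\log|r_1/r_2|$ and $\Theta=\tan^{-1}e^{\alpha W/2}$. Then
\begin{align}\notag
B=\cos(\phi_2-\phi_1),\qquad P_\alpha=\tfrac12\PP(\phi_1<\Theta<\phi_2).
\end{align}
The pair (\ref{eqn_pairU}) is the one for which this interval is centered at $\pi/4$. If $g$ is the density of $W$, the density of $\Theta$ at $\tan^{-1}e^{\alpha w/2}$ is $\frac4\alpha g(w)\cosh(\alpha w/2)$. It suffices to show that this is a symmetric decreasing function of $w$.

By (\ref{eqn_moment}) and the reflection formula, $Ee^{sW}=\frac{2\tan(\pi s/2)}{\alpha\sin(\pi s/\alpha)}$ for $|\operatorname{Re}s|<\min(1,\alpha)$. Averaging over $s=\ii t\pm\alpha/2$ gives
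\begin{align}\notag
\int e^{\ii tw}g(w)\cosh\frac{\alpha w}2\,dw=\frac1{\pi^2}\cdot\frac{2\pi}{\alpha\cosh(\pi t/\alpha)}\cdot\frac{\pi\sin a}{\cosh(\pi t)+\cos a}.
\end{align}
The last two factors are the Fourier transforms of $1/\cosh(\alpha w/2)$ and $\sinh(\alpha w/2)/\sinh w$. Both functions are symmetric decreasing, and hence so is their convolution.\EndProof

\section{$\alpha=1$ and Sign Cauchy Projections}\label{sec_Cauchy}

For Cauchy projections, both bounds are integrals of elementary functions.

\begin{corollary}\label{cor_Cauchy}
For probability vectors $u,v$, let $\rho_1=B^2=\left(\sum_j\sqrt{u_jv_j}\right)^2$. Then
\begin{align}\label{eqn_Cauchy}
L_1(B)=\frac2{\pi^2}\int_0^{2-2\sqrt{\rho_1}}\frac{\log z}{z-1}\,dz\ \le\ P_1\ \le\ \frac4{\pi^2}\int_0^{\sqrt{1-\rho_1}}\frac{\tanh^{-1}z}z\,dz=U_1(B),
\end{align}
and both bounds are attained for every $\rho_1$.
\end{corollary}
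\Proof Here $\log|r_1|$ has density $1/(\pi\cosh w)$, so $W$ has density $2w/(\pi^2\sinh w)$. By (\ref{eqn_U}), $U_1(B)=\PP(0<\tanh(W/2)<\sigma)$, and we substitute $z=\tanh(w/2)$.

For $\mu=B\delta_0$, we have $N_-/N_+=1-B+Bs$ with $s=\tanh|\tau|$. Lemma~\ref{lem_formula} gives
\begin{align}\notag
L_1'(B)=-\frac4{\pi^2}\int_0^1\frac{ds}{(1-B+Bs)(1+s)}=-\frac4{\pi^2}\frac{\log(2-2B)}{1-2B}.
\end{align}
Integrate, using $L_1(1)=0$, and apply Theorem~\ref{thm_main}.\EndProof

The following values compare (\ref{eqn_Cauchy}) with the earlier bound.
\begin{center}
\begin{tabular}{cccc}
\hline
$\rho_1$&smallest $P_1$&largest $P_1$&bound (\ref{eqn_old})\\\hline
0.25&0.333&0.394&0.420\\
0.64&0.186&0.254&0.279\\\hline
\end{tabular}
\end{center}

The approximation $\frac1\pi\cos^{-1}\rho_{\chi^2}$ of~\cite{LSH}, where $\rho_{\chi^2}=\sum_j\frac{2u_jv_j}{u_j+v_j}$, cannot serve as an upper bound. The pair (\ref{eqn_pairL}) has $\rho_{\chi^2}=B$ and $P_1=\frac12-\frac{4\log2}{\pi^2}B+o(B)$, which exceeds $\frac1\pi\cos^{-1}B$ for small $B$.

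\section{Upper Bounds for $\alpha<1$}\label{sec_small}

The proof of (\ref{eqn_upper}) uses the convexity of the $l_\alpha$ ball, and the statement itself is false for $\alpha<1$. Let $P_\alpha^*(B)$ be the supremum of $P_\alpha$ over all nonnegative pairs with parameter $B$, in all dimensions.

\begin{theorem}\label{thm_small}
Let $0<\alpha<1$, $a=\pi\alpha/2$, and $c_\alpha=\sqrt{(1-\alpha)(\tan a-a)/a^3}$. For $0<B<1$,
\begin{align}\label{eqn_small}
P_\alpha^*(B)\le\min\left\{c_\alpha\sqrt{2-2B},\ \ (1-B)U_\alpha(B)+\frac B2,\ \ U_1\big(B^{1/\alpha}\big)\right\}<\frac1\pi\cos^{-1}\rho_\alpha.
\end{align}
The first bound is asymptotically exact as $B\to1$, and the second as $B\to0$:
\begin{align}\label{eqn_limits}
\lim_{B\to1}\frac{P_\alpha^*(B)}{\sqrt{2-2B}}=c_\alpha,\qquad\qquad\lim_{B\to0}\frac{\frac12-P_\alpha^*(B)}{B^2}=\frac{\tan a}{4a}.
\end{align}
Furthermore, $P_\alpha^*(B)>U_\alpha(B)$ for all $B$ sufficiently close to $1$.
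\end{theorem}
\Proof See Appendix~\ref{app_small}.\EndProof

As $\alpha\to1$, $c_\alpha$ tends to $4/\pi^2$, in agreement with Corollary~\ref{cor_Cauchy}. As $\alpha\to0$, it tends to $1/\sqrt3$. In comparison, (\ref{eqn_old}) bounds the first limit in (\ref{eqn_limits}) by $\frac1\pi\sqrt{2/\alpha}$.

\section{Conclusion}\label{sec_conclusion}

For $1\le\alpha\le2$, the similarity $\rho_\alpha$ confines the collision probability of nonnegative data to the interval $[L_\alpha,U_\alpha]$, and to no smaller set. Any further improvement must therefore use more information about the data. For $\alpha<1$, the lower bound remains exact, and we have found the sharp behavior of the upper bound at high and at low similarity. We have not determined $P_\alpha^*(B)$ at a fixed $B\in(0,1)$ when $\alpha<1$.

\appendix

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

\subsection{The Lower Bound}

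We must show that $K(\mu)\le K(B\delta_0)$. Put $X=(|k_+|*\mu)/C$ and $Y=(\ell*\mu)/C$. By Lemma~\ref{lem_kernel}, $X,Y\ge0$ and $X+Y\le B<1$. We have $N_-=C(1-X-Y)$. Also $N_+=C(1-X)$ if $\alpha\le1$, and $N_+=C(1+X)$ if $\alpha>1$. Hence
\begin{align}\notag
\log\frac{N_+}{N_-}=-\log\left(1-\frac Y{1-X}\right)+1\{\alpha>1\}\log\frac{1+X}{1-X}.
\end{align}
This is a convergent power series in $X,Y$ with nonnegative coefficients and no constant term. The integral of a monomial of degree $n$ has the form
\begin{align}\notag
\int_{\R^n}\left[\int C(\tau)^{-n}\prod_{m=1}^nf_m(\tau-w_m)\,d\tau\right]d\mu(w_1)\cdots d\mu(w_n),\qquad f_m\in\{|k_+|,\ell\}.
\end{align}
The functions $C^{-n},f_1,\dots,f_n$ are symmetric decreasing, so the bracket is largest at $w_1=\dots=w_n=0$. This is the Hardy--Littlewood rearrangement argument: write each function as a mixture of indicators of intervals, and note that an intersection of intervals is no longer than the shortest one, with equality when all are centered. Thus $B\delta_0$ maximizes every term, and (\ref{eqn_lower}) follows.

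\subsection{The Upper Bound}

Let $1\le\alpha<2$. By compactness, $K$ has a minimizer $\mu$ in $\mathcal M_B$. We show that $\mu$ has at most two atoms and that $\int e^{\pm\alpha w}d\mu=1$. Then $\mu$ comes from a pair in $\R^2$, and Lemma~\ref{lem_two} gives (\ref{eqn_upper}). We use the following published result.

\medskip\noindent\textbf{Berck's theorem}~\cite{Berck}. {\em If $Q\subset\R^n$ is an origin-symmetric convex body and $-1<p<0$, then $\xi\mapsto\big(\int_Q|\langle\xi,\eta\rangle|^p\,d\eta\big)^{1/p}$, extended by $0$ at the origin, is a norm on $\R^n$.}

\medskip\noindent\textbf{Step 1: the first variation.} With $N_\pm$ formed from the minimizer, put
\begin{align}\notag
F=k_+*\frac1{N_+}-k_-*\frac1{N_-}.
\end{align}
This function is continuous and vanishes at infinity. For $\nu\in\mathcal M_B$, the right derivative of $K((1-t)\mu+t\nu)$ at $t=0$ is $\frac4{\pi^2\alpha}\int F\,d(\nu-\mu)$. Differentiation under the integral is justified by (\ref{eqn_dom}). Consequently,
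\begin{align}\label{eqn_first}
\mu\ \text{ minimizes }\ \int F\,d\nu\ \text{ over }\ \nu\in\mathcal M_B.
\end{align}
We can write $F=\frac1{2\alpha}e^{-\alpha|\cdot|}*H$. For $\alpha>1$, (\ref{eqn_kplus}) and (\ref{eqn_kminus}) give
\begin{align}\label{eqn_H}
H(w)=4\alpha(\alpha-1)\sum_\pm\int\frac{|e^{w-\tau}\pm e^{\tau-w}|^{\alpha-2}}{N_\pm(\tau)}\,d\tau.
\end{align}
For $\alpha=1$, we have $k_+=0$ and $k_-(t)=-2e^{-|t|}$, so $H=4/N_-$.

\medskip\noindent\textbf{Step 2: the shape of $H$.} We claim that $H$ is positive, bounded and continuous, and that
\begin{align}\label{eqn_quasi}
H(w)>\min\{H(s),H(t)\}\qquad\text{whenever }s<w<t.
\end{align}
Let $b_\pm=1-\int e^{\pm\alpha w}d\mu\ge0$, and define on $\R^2$
\begin{align}\notag
\|\eta\|=\left(b_+|\eta_1|^\alpha+b_-|\eta_2|^\alpha+\int|\eta_1e^w+\eta_2e^{-w}|^\alpha\,d\mu(w)\right)^{1/\alpha}.
\end{align}
This is a seminorm because $\alpha\ge1$. It equals $1$ at the coordinate vectors, and $\|(e^{-\tau},\pm e^\tau)\|^\alpha=N_\pm(\tau)>0$. Hence it is a norm. Let $Q$ be its unit ball, and put $\xi(w)=(e^w,e^{-w})$.

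Suppose $\alpha>1$. On the half plane $\eta_1>0$, use the coordinates $\eta=z(e^{-\tau},\pm e^\tau)$, whose Jacobian is $2z$. By symmetry of $Q$,
\begin{align}\notag
\int_Q|\langle\xi(w),\eta\rangle|^{\alpha-2}d\eta
=2\sum_\pm\int|e^{w-\tau}\pm e^{\tau-w}|^{\alpha-2}\int_0^{N_\pm(\tau)^{-1/\alpha}}2z^{\alpha-1}\,dz\,d\tau
=\frac{H(w)}{\alpha^2(\alpha-1)}.
\end{align}
Berck's theorem, with $p=\alpha-2$, shows that
\begin{align}\notag
H(w)=M(\xi(w))^{\alpha-2}\quad\text{for some norm }M\text{ on }\R^2.
\end{align}
The same holds for $\alpha=1$, with $M(\xi)=\frac14\|(\xi_2,-\xi_1)\|$. In particular, $H$ is positive, bounded and continuous. For $s<w<t$,
\begin{align}\notag
\xi(w)=\frac{\sinh(t-w)}{\sinh(t-s)}\,\xi(s)+\frac{\sinh(w-s)}{\sinh(t-s)}\,\xi(t).
\end{align}
The two coefficients are positive and their sum is less than $1$. Therefore $M(\xi(w))<\max\{M(\xi(s)),M(\xi(t))\}$, which is (\ref{eqn_quasi}). It also follows that $F$ is positive and $C^2$, with $F''=\alpha^2F-H$.

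\medskip\noindent\textbf{Step 3: both constraints are active.} Consider the convex set of measures $\nu\ge0$ of mass $B$ with $\int\cosh(\alpha w)\,d\nu<\infty$. On this set, (\ref{eqn_first}) is a linear problem with two inequality constraints, and $B\delta_0$ satisfies both strictly. The Lagrange multiplier theorem under Slater's condition provides $\lambda_\pm\ge0$, with $\lambda_\pm b_\pm=0$, such that $\mu$ minimizes $\int G\,d\nu$ over the whole set, where
\begin{align}\notag
G(w)=F(w)+\lambda_+e^{\alpha w}+\lambda_-e^{-\alpha w}.
\end{align}
Comparison with the measures $B\delta_w$ shows that $G$ attains its global minimum at every point of the support of $\mu$. This minimum is positive because $F>0$. If either multiplier were zero, $G$ would tend to $0$ at one end of the line. So both multipliers are positive, and $b_+=b_-=0$.

\medskip\noindent\textbf{Step 4: there are at most two atoms.} Suppose that $G$ has three global minimum points $w_1<w_2<w_3$. Then it has local maximum points $s\in(w_1,w_2)$ and $t\in(w_2,w_3)$. Since $G''=\alpha^2G-H$, $G''(s)\le0$ and $G''(w_2)\ge0$,
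\begin{align}\notag
H(s)\ge\alpha^2G(s)\ge\alpha^2G(w_2)\ge H(w_2).
\end{align}
In the same way, $H(t)\ge H(w_2)$. This contradicts (\ref{eqn_quasi}), and (\ref{eqn_upper}) is proved.

\subsection{Attainment and Strict Improvement}

The measures $(1-t)B\delta_0+t\mu_*$, $0\le t\le1$, have at most three atoms, so they come from pairs in $\R^5$. Their collision probability varies continuously from $L_\alpha(B)$ to $U_\alpha(B)$.

Finally, the proof of Theorem 1 in~\cite{LSH} shows that $P_\alpha=\frac1\pi E\cos^{-1}\varrho$ and $E\varrho\ge\rho_\alpha$. Here
\begin{align}\notag
\varrho=\frac{\sum_ju_jv_jT_j}{\sqrt{\sum_ju_j^2T_j\sum_jv_j^2T_j}},
\end{align}
and the $T_j$ are i.i.d.\ positive $(\alpha/2)$-stable variables. For the pair (\ref{eqn_pairU}), $\varrho$ is less than $1$ and tends to $1$ as $T_1/T_2\to\infty$, so it is not almost surely constant. Strict concavity of $\cos^{-1}$ on $[0,1]$ gives $U_\alpha(B)<\frac1\pi\cos^{-1}\rho_\alpha$.\EndProof

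\section{Proof of Theorem~\ref{thm_small}}\label{app_small}

Here $0<\alpha<1$, so $a<\pi/2$. Put $h^2=2-2B=\sum_j(u_j^{\alpha/2}-v_j^{\alpha/2})^2$.

\subsection{The First Bound}

We describe the data by the boundary argument of an analytic function. This device is familiar from the Markov--Krein correspondence~\cite{CR}. For a measurable function $\gamma:\R\to[-a,a]$, define
\begin{align}\notag
\mathcal A(\gamma)=\int\log\frac{\cos\gamma(\tau)}{\cos a}\,d\tau,\qquad\mathcal V(\gamma)=\int\big(a|\tau|-\tau\gamma(\tau)\big)\,d\tau.
\end{align}
Both integrands are nonnegative.

\begin{lemma}\label{lem_AV}
If $0<\mathcal V(\gamma)<\infty$, then $\mathcal A(\gamma)\le2\sqrt{(\tan a-a)\mathcal V(\gamma)}$. Equality holds if and only if, for some $\lambda>0$, $\gamma$ agrees almost everywhere with $\gamma_\lambda(\tau)=\sign(\tau)\min\{a,\tan^{-1}(\lambda|\tau|)\}$.
\end{lemma}
\Proof The integrand of $\mathcal A-\lambda\mathcal V$ is strictly concave in $\gamma$, with derivative $\lambda\tau-\tan\gamma$. Its unique maximizer in $[-a,a]$ is $\gamma_\lambda(\tau)$, and its maximum is $\int_{\lambda|\tau|}^\infty(a-\tan^{-1}z)_+\,dz$. Hence
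\begin{align}\notag
\mathcal A-\lambda\mathcal V\le\frac2\lambda\int_0^{\tan a}z\,(a-\tan^{-1}z)\,dz=\frac{\tan a-a}\lambda,
\end{align}
with equality exactly for $\gamma_\lambda$. Optimizing over $\lambda$ proves both assertions.\EndProof

On the strip $0\le\operatorname{Im}\zeta\le\pi/2$, define with principal branches
\begin{align}\notag
\Psi(\zeta)=\sum_j(u_je^{-\zeta}+v_je^\zeta)^\alpha,\qquad f(\zeta)=\log\Psi(\zeta)-\alpha\log(2\cosh\zeta).
\end{align}
Each summand of $\Psi$ lies in the sector $|\arg|\le a$. The summands cannot all vanish, because $u$ and $v$ are not proportional. Thus $\Psi$ has no zeros and takes values in the same sector. The function $f$ is analytic inside the strip, and continuous up to the boundary except for a logarithmic singularity at $\ii\pi/2$. By the normalization of the data, it decays exponentially as $|\operatorname{Re}\zeta|\to\infty$, uniformly in the strip.

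On the real line, $\Psi=N_+$. On the upper boundary, put $\gamma(\tau)=\arg\Psi(\tau+\ii\pi/2)$ and $d_j=v_je^\tau-u_je^{-\tau}$. Since $\Psi(\tau+\ii\pi/2)=\sum_j|d_j|^\alpha e^{\ii a\sign(d_j)}$,
\begin{align}\label{eqn_gamma}
|\Psi(\tau+\ii\pi/2)|=N_-(\tau)\frac{\cos a}{\cos\gamma(\tau)},\qquad
\tan\gamma(\tau)=\tan a\,\frac{\sum_j\sign(d_j)|d_j|^\alpha}{\sum_j|d_j|^\alpha}.
\end{align}
By Cauchy's theorem, $f$ has the same integral over the two boundary lines, and so does $\zeta f(\zeta)$. The real part of the first identity is
\begin{align}\notag
\int\log\frac{N_+(\tau)}{|\Psi(\tau+\ii\pi/2)|}\,d\tau=\alpha\int\log|\coth\tau|\,d\tau=\frac{\alpha\pi^2}4,
\end{align}
which we combine with Lemma~\ref{lem_formula} and (\ref{eqn_gamma}). In the second identity we take imaginary parts, using the first identity and $\operatorname{Im}f(\tau+\ii\pi/2)=\gamma(\tau)-a\sign(\tau)$. The results are
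\begin{align}\label{eqn_PAV}
P_\alpha=\frac2{\pi^2\alpha}\mathcal A(\gamma),\qquad\mathcal V(\gamma)=\frac\pi2I,\qquad\text{where}\quad I=\int\log\frac{N_+(\tau)}{(2\cosh\tau)^\alpha}\,d\tau.
\end{align}

We next show that
\begin{align}\label{eqn_I}
I\le\frac{1-\alpha}\alpha\,h^2.
\end{align}
Using $\log z\le z-1$ and substituting $s=e^\tau/(2\cosh\tau)$, we get $I\le\frac12\sum_j\Lambda(u_j,v_j)$, where
\begin{align}\notag
\Lambda(p,q)=\int_0^1\frac{((1-s)p+sq)^\alpha-(1-s)p^\alpha-sq^\alpha}{s(1-s)}\,ds.
\end{align}
The function $\varphi(w)=\Lambda(e^w,e^{-w})$ is even, $\varphi(0)=\varphi'(0)=0$, and
\begin{align}\notag
\varphi''-\alpha^2\varphi=4\alpha(1-\alpha)\int_0^1\big((1-s)e^w+se^{-w}\big)^{\alpha-2}ds=4\alpha\frac{\sinh((1-\alpha)w)}{\sinh w}\le4\alpha(1-\alpha).
\end{align}
For $w\ge0$, variation of constants gives
\begin{align}\notag
\varphi(w)\le4(1-\alpha)\int_0^w\sinh(\alpha(w-t))\,dt=\frac{2(1-\alpha)}\alpha\left(e^{\alpha w/2}-e^{-\alpha w/2}\right)^2.
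\end{align}
By homogeneity, $\Lambda(p,q)\le\frac{2(1-\alpha)}\alpha(p^{\alpha/2}-q^{\alpha/2})^2$ for $p,q>0$. The integrand of $\Lambda$ is nonnegative, so Fatou's lemma extends this to $pq=0$. Summing over $j$ proves (\ref{eqn_I}).

Now (\ref{eqn_PAV}), Lemma~\ref{lem_AV} and (\ref{eqn_I}) give
\begin{align}\label{eqn_chain}
P_\alpha\le\frac4{\pi^2\alpha}\sqrt{(\tan a-a)\,\frac\pi2\,\frac{1-\alpha}\alpha}\ h=c_\alpha h.
\end{align}

\subsection{Sharpness as $B\to1$}

Let $Z$ be a symmetric random variable in $[-1,1]$, not identically zero. Define
\begin{align}\notag
\gamma_Z(s)=\tan^{-1}\left(\tan a\,\frac{E\,\sign(s-Z)|s-Z|^\alpha}{E|s-Z|^\alpha}\right),\qquad
R(Z)=\frac{\mathcal A(\gamma_Z)}{2\sqrt{(\tan a-a)\mathcal V(\gamma_Z)}}.
\end{align}
Note that $\gamma_Z(s)=a\sign(s)$ for $|s|\ge1$.

Suppose first that $Z$ takes finitely many values $z_j$, with probabilities $p_j$. Consider the data
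\begin{align}\notag
u_j=\frac{p_j^{1/\alpha}(1+\epsilon z_j)}{\left(E(1+\epsilon Z)^\alpha\right)^{1/\alpha}},\qquad
v_j=\frac{p_j^{1/\alpha}(1-\epsilon z_j)}{\left(E(1+\epsilon Z)^\alpha\right)^{1/\alpha}},
\end{align}
and let $\epsilon\to0$. Then $h^2\sim\alpha^2\epsilon^2EZ^2$, and by continuity every $B$ close to $1$ occurs. By (\ref{eqn_gamma}), $\gamma(\tau)=\gamma_Z(\epsilon^{-1}\tanh\tau)$. Thus $\mathcal A(\gamma)\sim\epsilon\mathcal A(\gamma_Z)$ and $\mathcal V(\gamma)\sim\epsilon^2\mathcal V(\gamma_Z)$. The binomial series and the bound $1-\tanh^{2n}\tau\le n/\cosh^2\tau$ give, uniformly in $\tau$,
\begin{align}\notag
\frac{N_+(\tau)}{(2\cosh\tau)^\alpha}=\frac{E(1-\epsilon Z\tanh\tau)^\alpha}{E(1+\epsilon Z)^\alpha}
=1+\frac{\alpha(1-\alpha)\epsilon^2EZ^2}{2\cosh^2\tau}\left(1+O(\epsilon^2)\right).
\end{align}
Hence $I\sim\alpha(1-\alpha)\epsilon^2EZ^2$, and (\ref{eqn_I}) is asymptotically an equality. The only remaining loss in (\ref{eqn_chain}) comes from Lemma~\ref{lem_AV}, so
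\begin{align}\label{eqn_R}
P_\alpha/h\longrightarrow c_\alpha R(Z).
\end{align}
A general $Z$ is a uniform limit of symmetric, finitely valued variables $Z_n$ in $[-1,1]$, and $R(Z_n)\to R(Z)$ by bounded convergence. Therefore $\liminf_{B\to1}P_\alpha^*(B)/h\ge c_\alpha R(Z)$ for every $Z$.

It remains to construct $Z$ with $R(Z)=1$. We solve a gamma-ratio recurrence for a Mellin transform, as is done for exponential functionals of L\'evy processes~\cite{KP}. The measure
\begin{align}\notag
\Pi(dt)=\frac{e^{-(1-\alpha)t}-e^{-2t}}{t(1-e^{-t})^2}\,dt,\qquad t>0,
\end{align}
has a positive density that is $O(t^{-2})$ at $0$ and decays exponentially. It is therefore a L\'evy measure. By the L\'evy--Khintchine formula, there is a positive random variable $X$ with
\begin{align}\notag
m(z)=EX^z=\exp\int_0^\infty(e^{-zt}-1+zt)\,\Pi(dt)<\infty,\qquad z>\alpha-1.
\end{align}
The derivative of $\log(m(z+1)/m(z))$ is
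\begin{align}\notag
\int_0^\infty\frac{e^{-(z+1-\alpha)t}-e^{-(z+2)t}}{1-e^{-t}}\,dt=\frac{\Gamma'}\Gamma(z+2)-\frac{\Gamma'}\Gamma(z+1-\alpha).
\end{align}
So there is a constant $\kappa>0$ such that
\begin{align}\label{eqn_rec}
m(z+1)=\kappa\,\frac{\Gamma(z+2)}{\Gamma(z+1-\alpha)}\,m(z),\qquad z>\alpha-1.
\end{align}
Let $X'$ be an independent copy of $X$. For $\alpha<z<1$, the beta integral gives
\begin{align}\notag
\int_0^\infty t^{-z-1}E(tX'-X)_+^\alpha\,dt&=\frac{\Gamma(\alpha+1)\Gamma(z-\alpha)}{\Gamma(z+1)}\,m(\alpha-z)\,m(z),\\\notag
\int_0^\infty t^{-z-1}\,t\,E(X-tX')_+^\alpha\,dt&=\frac{\Gamma(\alpha+1)\Gamma(1-z)}{\Gamma(\alpha+2-z)}\,m(\alpha+1-z)\,m(z-1).
\end{align}
By (\ref{eqn_rec}), both right sides equal $\kappa\Gamma(\alpha+1)m(\alpha-z)m(z-1)$. Uniqueness of the Mellin transform and continuity yield
\begin{align}\label{eqn_balance}
E(tX'-X)_+^\alpha=t\,E(X-tX')_+^\alpha,\qquad t>0.
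\end{align}

Let $Z=(X-X')/(X+X')$, under the probability measure obtained by weighting with $(X+X')^\alpha$. This variable is symmetric. For $|s|<1$ and $t=\frac{1+s}{1-s}$, we have $(X+X')(s-Z)=(1-s)(tX'-X)$. Hence (\ref{eqn_balance}) gives
\begin{align}\notag
\tan\gamma_Z(s)=\frac{t-1}{t+1}\tan a=s\tan a.
\end{align}
This is the equality case of Lemma~\ref{lem_AV}. Thus $R(Z)=1$, which proves the first limit in (\ref{eqn_limits}).

The pair (\ref{eqn_pairU}) corresponds instead to $Z=\pm1$. In that case $\tan\gamma_Z(s)=\tan a\cdot\tanh(\alpha\tanh^{-1}s)$ on $(-1,1)$. This is not linear in $s$, so $R(Z)<1$. By (\ref{eqn_R}), $\lim_{B\to1}U_\alpha(B)/h<c_\alpha$, and therefore $P_\alpha^*(B)>U_\alpha(B)$ for $B$ near $1$.

\subsection{The Second Bound and Sharpness as $B\to0$}

Since $\alpha<1$, we have $N_+\le C$ and $N_+-N_-=\ell*\mu$. Together with (\ref{eqn_dom}), this gives
\begin{align}\label{eqn_sandwich}
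\frac{\ell*\mu}C\le\log\frac{N_+}{N_-}\le\frac{\ell*\mu}{(1-B)C}.
\end{align}
As $\ell$ is even, $\int(\ell*\mu)/C\,d\tau=\int J(\cosh\alpha w)\,d\mu(w)$, where
\begin{align}\notag
J(c)=\int_0^\infty\frac{c\cosh\alpha t}{c^2+\sinh^2\alpha t}\,\ell(t)\,dt
=\frac1\alpha\int_0^\infty\tan^{-1}\left(\frac{\sinh\alpha t}c\right)|\ell'(t)|\,dt.
\end{align}
The last expression is convex and decreasing in $c>0$. Since $\int\cosh(\alpha w)\,d\mu\le1$, Jensen's inequality gives $\int J(\cosh\alpha w)\,d\mu\ge BJ(1/B)$, with equality for $\mu_*$. Apply the left side of (\ref{eqn_sandwich}) to $\mu$ and the right side to $\mu_*$. We obtain $K(\mu)\ge(1-B)K(\mu_*)$, which is the second bound. Since $P^*_\alpha\ge U_\alpha$,
\begin{align}\label{eqn_low}
(1-B)\left(\tfrac12-U_\alpha(B)\right)\le\tfrac12-P_\alpha^*(B)\le\tfrac12-U_\alpha(B).
\end{align}

By (\ref{eqn_U}), $\frac12-U_\alpha(B)=\PP(|r_1|^\alpha>t|r_2|^\alpha)$, where $t=\frac{1+\sigma}{1-\sigma}\sim4/B^2$ as $B\to0$. The function $z\,\PP(|r_1|^\alpha>z)$ is bounded and tends to $1/(\Gamma(1-\alpha)\cos a)$ as $z\to\infty$~\cite[Section 1.2]{ST}. By dominated convergence and (\ref{eqn_moment}),
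\begin{align}\notag
t\,\PP(|r_1|^\alpha>t|r_2|^\alpha)\longrightarrow\frac{E|r_2|^{-\alpha}}{\Gamma(1-\alpha)\cos a}
=\frac1{\Gamma(1-\alpha)\Gamma(1+\alpha)\cos^2a}=\frac{\tan a}a.
\end{align}
With (\ref{eqn_low}), this proves the second limit in (\ref{eqn_limits}).

\subsection{The Third Bound}

We follow the conditioning argument of~\cite{LSH}, with Cauchy variables in place of Gaussian ones. Write $r_j=T_jr_j'$, where the $r_j'$ are standard Cauchy, $Ee^{-sT_j}=e^{-s^\alpha}$, and all variables are independent. Conditioning on the $T_j$ and applying Corollary~\ref{cor_Cauchy} gives
\begin{align}\notag
P_\alpha\le EU_1(B_T),\qquad B_T=\frac{\sum_j\sqrt{u_jv_j}\,T_j}{\sqrt{\sum_ju_jT_j\sum_jv_jT_j}}.
\end{align}
The three sums have the laws of $B^{1/\alpha}T_1$, $T_1$ and $T_1$. Since $E|\log T_1|<\infty$, it follows that $E\log B_T=\frac1\alpha\log B$.

The function $t\mapsto U_1(e^{-t})$ is concave on $[0,\infty)$. Indeed, with $z=\sqrt{1-e^{-2t}}$, its derivative is
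\begin{align}\notag
\frac4{\pi^2}\,\frac{(1-z^2)\tanh^{-1}z}{z^2}=\frac4{\pi^2}\left(\frac1z-\sum_{n\ge1}\frac{2z^{2n-1}}{4n^2-1}\right),
\end{align}
which decreases in $z$. Jensen's inequality gives $P_\alpha\le U_1(B^{1/\alpha})$. By the last assertion of Theorem~\ref{thm_main}, applied to Cauchy projections, this is less than $\frac1\pi\cos^{-1}B^{2/\alpha}=\frac1\pi\cos^{-1}\rho_\alpha$.\EndProof

\end{document}
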